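# The Cost of Misspecification for Nested Linear Classes in Bandit Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

If $m$ features approximate a reward function within $\varepsilon_m$, general bandit guarantees multiply this error by $\sqrt m$. For a nested sequence of models, they give per-round regret of order $\min_m(m/\sqrt n+\sqrt m\,\varepsilon_m)$ after $n$ rounds. Each term is optimal for a single model, but we show that the combination is not. In the offline setting, we determine the minimax simple regret up to logarithmic factors for every sequence $(\varepsilon_m)$. When $\varepsilon_m=m^{-a}$, the rate has transitions at $a=1/2$, $1$ and $2$. In the online setting, we attain the same rate per round. In particular, if $m^2\varepsilon_m$ is non-increasing, the minimax cumulative regret is $\widetilde\Theta(\min_m(m\sqrt n+n\varepsilon_m))$: the amplification disappears with no assumption on the features or the actions. We also answer the Universal Nested-Class Paradox of Maran and Szepesvári in the negative. The main tool is a localization theorem valid for every feature map, proved with a subgaussian variant of optimal design and Pisier's $K$-convexity inequality.

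## 1 Introduction

Optimizing a function requires uniform control of the estimation error, which makes approximation errors expensive. With $m$ features, uniform error $\varepsilon$ and an arbitrary action set, the best general regret bound is $\widetilde{\mathcal O}(m\sqrt n+\sqrt m\,n\varepsilon)$, and neither term can be improved (Du et al., 2020; Lattimore et al., 2020). A nonparametric problem offers a whole sequence of models $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$ with errors $\varepsilon_m\to0$. Choosing the best one gives per-round regret

$$\min_{m\ge1}\Big\{\frac m{\sqrt n}+\sqrt m\,\varepsilon_m\Big\},\tag{1}$$

which need not even tend to zero.

Maran and Szepesvári (2026) reduce the amplification to logarithmic factors for kernels that can be localized in space or in frequency. In their Appendix C.3, they ask whether linear approximation without such structure is inherently unable to benefit from a vanishing error. This paper studies the quantitative form of that question: what regret does the sequence $(\varepsilon_m)$ alone guarantee?

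The two terms of (1) come from different kinds of instances. The first requires exponentially many distinguishable actions. We prove that a bias of order $\sqrt m\,\varepsilon_m$ can occur in far fewer ways, provided that the residual is well approximated by a larger linear model. This has two consequences.

- **Offline.** We obtain the minimax simple regret for every error sequence, up to logarithms (Theorem 3.2). Bound (1) is a minimum over models of a maximum over levels of localization. The true rate exchanges the minimum and the maximum.
- **Online.** Phased elimination attains the same rate per round (Theorem 4.1). For $\varepsilon_m=m^{-a}$, amplification costs at most logarithmic factors when $a\ge2$, and it costs a polynomial factor when $a<1$. The online minimax rate is determined for $a\ge2$ and for $a\le1/2$. In between, our online bounds do not match.

**Table 1.** Per-round regret for $\varepsilon_m=m^{-a}$. Polynomial rates omit logarithmic factors.

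| Decay | Prior bound (1) | Offline minimax rate and online upper bound | Online lower bound |
|---|---|---|---|
| $0<a\le\frac12$ | does not vanish | $(\log n)^{-a}$ | $(\log n)^{-a}$ |
| $\frac12<a\le1$ | $n^{-\frac{2a-1}{4a+2}}$ | $n^{-\frac{a(2a-1)}{4a^2+2a-1}}$ | $n^{-\frac{2a-1}{4a}}$ |
| $1\le a\le2$ | $n^{-\frac{2a-1}{4a+2}}$ | $n^{-\frac{2a-1}{4a+1}}$ | $n^{-\frac a{2a+2}}$ |
| $a\ge2$ | $n^{-\frac{2a-1}{4a+2}}$ | $n^{-\frac a{2a+2}}$ | $n^{-\frac a{2a+2}}$ |

## 2 Problem Definition

Let $\mathcal X$ be any set of actions. A *hierarchy* is a sequence $\{0\}=\mathcal F_0\subseteq\mathcal F_1\subseteq\cdots$ of linear spaces of bounded functions on $\mathcal X$ with $\dim\mathcal F_m\le m$. A *profile* is a sequence $1\ge\varepsilon_0\ge\varepsilon_1\ge\cdots\ge0$. The learner knows both.

**Assumption 2.1.** The unknown target satisfies $\operatorname{dist}(f,\mathcal F_m):=\min_{g\in\mathcal F_m}\|f-g\|_\infty\le\varepsilon_m$ for all $m\ge0$.

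A query $x_t$ returns a label $y_t$. Given the past, its law depends only on $x_t$, and it has mean $f(x_t)$ and variance at most one. Our lower bounds use standard Gaussian noise. We consider two scenarios.

1. **Offline optimization.** The learner chooses $n$ queries, possibly at random, before seeing any label. It then recommends an action $\hat x$. Its simple regret is $r_n=\sup f-f(\hat x)$.
2. **Online optimization.** The learner chooses queries sequentially. Its regret is $R_n=\sum_{t\le n}(\sup f-f(x_t))$.

For a fixed profile, define

$$r_n^*=\sup_{\mathcal X,(\mathcal F_m)}\ \inf_{\text{learner}}\ \sup_{f,\text{ noise}}\mathbb E\,r_n,$$

and define $R_n^*$ in the same way. The worst hierarchy may depend on $n$. We write $A\lesssim B$ if $A\le CB$ for a universal constant $C$.

For integers $m\ge0$ and $k\ge1$, set

$$s_n(m,k)=\sqrt{\frac{m\min\{m,k\}}n},\qquad\Lambda(m,k)=\max\Big\{1,\min\Big\{\sqrt m,\frac mk\Big\}\Big\}.$$

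**Definition 2.2 (Rate of a profile).**

$$\boxed{\ \rho_n=\max_{k\ge1}\ \min_{m\ge0}\ \big\{s_n(m,k)+\Lambda(m,k)\,\varepsilon_m\big\}\ }\tag{2}$$

For $m\ge1$, the expression in braces equals $\sqrt{m/n}+\sqrt m\,\varepsilon_m$ at $k=1$, and $m/\sqrt n+\varepsilon_m$ for $k\ge m$. Its maximum over $k$ is within a factor of two of the expression minimized in (1).

Since $s_n(m,k)>1$ for $m>n$, the minimum in (2) is attained at some $m\le n$. The definition also gives

$$\max\{\varepsilon_n,\varepsilon_0/\sqrt n\}\le\rho_n\le\varepsilon_0,\qquad\rho_N\le\sqrt{n/N}\,\rho_n\quad(N\le n).\tag{3}$$

## 3 Offline Optimization

We first show that the whole target can be estimated at rate $\rho_n$.

**Theorem 3.1.** For every hierarchy, profile, $n\ge1$ and $\delta\in(0,1)$, there are a finitely supported distribution $\mathcal D$ and an estimator $\hat f$ based on $n$ independent queries from $\mathcal D$ with the following property. Under Assumption 2.1, with probability at least $1-\delta$,

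$$\|\hat f-f\|_\infty\lesssim\rho_n\log^4(en/\delta).$$

Up to logarithms, maximizing $\hat f$ is optimal for every profile.

**Theorem 3.2.** For every profile and every $n\ge1$,

$$\frac{\rho_n}{\log^{3/2}(2n)}\lesssim r_n^*\lesssim\rho_n\log^4(2n).$$

**Corollary 3.3.** Let $\varepsilon_0=1$ and $\varepsilon_m=m^{-a}$ with $a>1/2$. Up to constants depending on $a$, $\rho_n$ is the offline rate in Table 1.

The proofs are in Appendix B. The same exponents describe the worst uniformly bounded function class whose Kolmogorov widths in the uniform norm are $\mathcal O(m^{-a})$. Indeed, summing near-optimal subspaces of dimensions $1,2,4,\dots$ produces a hierarchy with errors $\mathcal O(m^{-a})$. Conversely, Assumption 2.1 bounds the widths.

### 3.1 Bounding the Lebesgue constant locally

The Lebesgue constant of an estimator is the largest factor by which it amplifies a bounded perturbation of the target. For least squares with an optimal design it can be of order $\sqrt m$. The next result gives a smaller bound when the perturbation lies in a known space, which may have very large dimension, and only actions in the same cell of a partition are compared.

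**Theorem 3.4 (Localization for arbitrary features).** Let $S$ be finite. Let $\mathcal E$ and $\mathcal U$ be spaces of functions on $S$ of dimensions at most $m\ge1$ and $M\ge1$, and let $k\ge1$ be an integer. There are a distribution $\mathcal D$ on $S$ and a partition of $S$ into at most $8^k$ cells with the following property. For all $x,x'$ in the same cell, some function $w:S\to\mathbb R$ satisfies

1. $\mathbb E_{\mathcal D}[wg]=g(x)-g(x')$ for every $g\in\mathcal E$;
2. $\mathbb E_{\mathcal D}[w^2]\lesssim m\log^2(2m)$;
3. $|\mathbb E_{\mathcal D}[wu]|\lesssim\big(1+\frac mk\log^2(2m)\log(2M)\big)\|u\|_\infty$ for every $u\in\mathcal U$.

The first two properties are the usual guarantees of optimal design, and they imply amplification $\widetilde{\mathcal O}(\sqrt m)$. The third improves this to $\widetilde{\mathcal O}(1+m/k)$. Together they explain $\Lambda(m,k)$.

All cells share one design. Using exponentially many cells therefore costs only a union bound, which contributes $\sqrt{mk/n}$. To prove Theorem 3.1, we chain through the partitions for $k=1,2,4,\dots$ and use the best model for each $k$. A larger member of the hierarchy serves as $\mathcal U$.

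## 4 Online Optimization

Let $\rho_n^-$ be defined as in (2), with $\Lambda$ replaced by the smaller factor

$$\Lambda^-(m,k)=\max\{1,\sqrt{m/k}\}.$$

### 4.1 Phased elimination approach

Assumption 2.1 is inherited by subsets of $\mathcal X$, so Theorem 3.1 can be applied to the actions that remain plausible. Algorithm 1 takes a finite set $S_0$ and an estimator with guaranteed uniform error $e(N)$ after $N$ queries.

> **Algorithm 1.** For $\ell=0,1,\dots$, until $n$ queries have been made:
>
> 1. Run the estimator on $S_\ell$ with $2^\ell$ fresh queries, obtaining $\hat f_\ell$.
> 2. Set $S_{\ell+1}=\{x\in S_\ell:\hat f_\ell(x)\ge\max_{S_\ell}\hat f_\ell-2e(2^\ell)\}$.

**Theorem 4.1.** For every profile and every $n\ge1$,

$$\frac{n\rho_n^-}{\sqrt{\log(2n)}}\lesssim R_n^*\lesssim n\rho_n\log^4(2n).$$

For the profiles of Corollary 3.3, $\rho_n^-$ has the order shown in the last column of Table 1.

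For sufficiently fast decay, both bounds reduce to (1) with the amplification removed.

**Corollary 4.2.** If $m^2\varepsilon_m$ is non-increasing for $m\ge1$, then, up to factors polylogarithmic in $n$,

$$R_n^*\asymp\min_{m\ge0}\{m\sqrt n+n\varepsilon_m\}.$$

The improvement concerns large action sets, where the well-specified rate is $m\sqrt n$. With polynomially many actions, Lattimore et al. (2020) obtain per-round regret $\widetilde{\mathcal O}(\sqrt{m/n}+\sqrt m\,\varepsilon_m)$. Our lower bound construction with $k=1$ uses at most $2n$ actions, and shows that tuning $m$ is then optimal up to logarithms.

### 4.2 The regret floor

The Universal Nested-Class Paradox (Maran and Szepesvári, 2026) concerns algorithms that receive one space $\mathcal F_m$ and its approximation error, and that satisfy the standard regret bound. It asks for a hierarchy on which every such algorithm fails for some target in the following sense: the approximation error vanishes as $m\to\infty$, but the limiting per-round regret does not. No such hierarchy exists.

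**Theorem 4.3.** Let $\mathcal E$ be a space of bounded functions of dimension at most $m\ge1$, and let $\varepsilon\in[0,1]$. There is an algorithm, given only $\mathcal E$ and $\varepsilon$, such that for all $n$ and all $f$ with $\|f\|_\infty\le1$ and $\operatorname{dist}(f,\mathcal E)\le\varepsilon$,

$$\mathbb E R_n\lesssim\min\Big\{(m\sqrt n+\sqrt m\,n\varepsilon)\log^4(2n),\ \ \sqrt{5^mn(m+\log n)}+n\varepsilon\Big\}.$$

In particular, $\limsup_n\mathbb ER_n/n\lesssim\varepsilon$.

This result is elementary. Its second bound uses exponentially large norming sets, as in Kashin et al. (2021). For slow decay, nothing better is possible.

**Corollary 4.4.** If $\varepsilon_0=1$ and $\varepsilon_m=m^{-a}$ with $0<a\le1/2$, then $r_n^*\asymp R_n^*/n\asymp(\log n)^{-a}$ for $n\ge2$.

The proofs for this section are in Appendix C.

## 5 Conclusions

A hierarchy of linear models supports better guarantees than any one of its members. Formula (2) gives the offline minimax rate for every profile. The same rate is attainable online, and it has no polynomial amplification once the errors decay quadratically. Vanishing errors always permit vanishing per-round regret, although for $a\le1/2$ reaching accuracy $h$ can take $\exp(\Theta(h^{-1/a}))$ rounds.

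Our procedures use the profile, and we make no claim of computational efficiency. The online rate for $1/2<a<2$ remains open: the offline lower bound relies on queries being chosen in advance, and we do not know whether adaptivity helps in this range.

## A Related Work

**Misspecification amplification.** Du et al. (2020) and Lattimore et al. (2020) established the square-root amplification for one linear model, using nearly orthogonal vectors for the lower bound. Algorithm 1 follows the elimination scheme of the latter paper. Takemori and Sato (2021) are one example of reducing a nonparametric bandit to a single misspecified model. Maran and Szepesvári (2025, 2026) identify the Lebesgue constant as the relevant quantity and control it for structured features and kernels. Theorem 3.4 pursues their localization principle without structural assumptions.

**Recovery in the uniform norm.** Without noise, Krieg et al. (2024) recover a function within $\mathcal O(\sqrt m)$ times its best approximation error from $2m$ samples. Kashin et al. (2021) obtain a constant factor from exponentially many samples. Both results use one subspace at a time.

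**Techniques.** Combining $K$-convexity with Gaussian estimates is classical in Banach space theory (Figiel and Tomczak-Jaegermann, 1979; Pisier, 1989). Lemma B.2 is similar in spirit to the decompositions of Eldan (2020). Gaussian widths and robust means were used in bandit designs by Katz-Samuels et al. (2020) and Camilleri et al. (2021), respectively. Our offline lower bound uses set systems with small intersections, as in Nisan and Wigderson (1994). The online lower bound uses the standard multitask action set (see Cohen et al., 2017).

## B Proofs of Section 3

### B.1 Preliminary results

Throughout, $\|\cdot\|$ is the Euclidean norm and $G$ is a standard Gaussian vector in $\mathbb R^d$. A random vector $z$ is *subgaussian* if $\mathbb Ee^{\langle s,z\rangle}\le e^{\|s\|^2/2}$ for all $s$. This implies $\mathbb Ez=0$ and $\mathbb Ezz^\top\preceq I$. We use five known results.

**(T1)** (Kiefer and Wolfowitz, 1960.) Suppose that $S$ is finite and $\phi(S)$ spans $\mathbb R^d$. There is a distribution $\mu_0$ on $S$ such that $V_0=\mathbb E_{\mu_0}\phi\phi^\top$ is invertible and $\|V_0^{-1/2}\phi(x)\|^2\le d$ for all $x\in S$.

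**(T2)** (Talagrand; see Vershynin, 2018, Corollary 8.6.3.) If $z$ is subgaussian and $T\subset\mathbb R^d$ is finite, then $\mathbb E\max_{s\in T}\langle s,z\rangle\lesssim\mathbb E\max_{s\in T}\langle s,G\rangle$.

**(T3)** (Pisier, 1989, Chapter 2.) Let $F$ be a measurable map from $\mathbb R^d$ to the unit ball of a normed space $\mathcal U$ of dimension at most $M$. If $a_l=\mathbb E[G_lF(G)]$, then $\mathbb E\|\sum_lG_la_l\|_{\mathcal U}\lesssim\log(2M)$.

**(T4)** (Dual Sudakov inequality; Pajor and Tomczak-Jaegermann, 1986.) For every seminorm $\nu$ on $\mathbb R^d$ and every $k\ge1$, a Euclidean unit ball can be partitioned into at most $2^k$ sets of $\nu$-diameter $\lesssim\mathbb E\nu(G)/\sqrt k$.

**(T5)** (Median of means; see Lugosi and Mendelson, 2019.) Given $n$ independent copies of $Y$ with $\mathbb EY^2\le\sigma^2$, one can estimate $\mathbb EY$ with error $\lesssim\sigma\sqrt{\log(2/\delta)/n}$, with probability at least $1-\delta$. When $n\lesssim\log(2/\delta)$, the estimate zero suffices.

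**Lemma B.1.** Let $\mathcal E$ be a space of bounded functions of dimension at most $m$. The domain has a partition into at most $(5\sqrt n)^m$ cells such that every bounded $f$ varies by at most $2\operatorname{dist}(f,\mathcal E)+2\|f\|_\infty/\sqrt n$ on each cell.

*Proof.* The evaluation functionals lie in the unit ball of the dual of $(\mathcal E,\|\cdot\|_\infty)$. By the volume bound, this ball is covered by at most $(1+4\sqrt n)^m$ balls of radius $1/(2\sqrt n)$. On each resulting cell, every $g\in\mathcal E$ varies by at most $\|g\|_\infty/\sqrt n$. Apply this to a best approximation $g$ of $f$, which satisfies $\|g\|_\infty\le2\|f\|_\infty$. ∎

### B.2 Proofs of Section 3.1

We first show that a large separated set supports a subgaussian distribution with large total variance.

**Lemma B.2.** Let $T\subset\mathbb R^d$ consist of $4^k$ points with pairwise distances in $[1,D]$. There are a distribution $\mu$ on $T$, with mean $c$, and a number $\beta\in(0,8k]$ such that $z=\sqrt\beta\,(p-c)$, with $p\sim\mu$, is subgaussian and $\mathbb E\|z\|^2\gtrsim k/\log(2D)$.

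*Proof.* For $\beta>0$, let

$$Z_\beta(c)=\sum_{p\in T}e^{-\beta\|p-c\|^2/2}.$$

Let $c_\beta$ maximize $Z_\beta$, and put $\psi(\beta)=\log Z_\beta(c_\beta)$. Draw $p$ with probability proportional to $e^{-\beta\|p-c_\beta\|^2/2}$ and set $z_\beta=\sqrt\beta\,(p-c_\beta)$. By maximality,

$$\mathbb Ee^{\langle s,z_\beta\rangle-\|s\|^2/2}=\frac{Z_\beta(c_\beta+s/\sqrt\beta)}{Z_\beta(c_\beta)}\le1.$$

Thus $z_\beta$ is subgaussian, and $c_\beta$ is the mean of $p$. By Jensen's inequality,

$$\psi(2\beta)-\psi(\beta)\ge\log\frac{Z_{2\beta}(c_\beta)}{Z_\beta(c_\beta)}=\log\mathbb Ee^{-\|z_\beta\|^2/2}\ge-\tfrac12\mathbb E\|z_\beta\|^2.\tag{4}$$

At most one point of $T$ is at distance less than $1/2$ from any given center. Hence $\psi(16k)\le\log(1+4^ke^{-2k})\le\log2$. If $\beta\le k/(2D^2)$, centering at a point of $T$ gives $\psi(\beta)\ge k\log4-k/4$.

Starting from $16k$, the function $\psi$ therefore increases by at least $0.4k$ over $\lceil\log_2(32D^2)\rceil$ halvings of $\beta$. Apply (4) to the halving with the largest increase. ∎

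**Lemma B.3.** Let $(z,\xi)$ be a random element of $\mathbb R^d\times S$, with $z$ subgaussian and $S$ finite. Let $B$ be the uniform-norm unit ball of a space of functions on $S$ of dimension at most $M$. Then

$$\mathbb E_G\sup_{u\in B}\mathbb E_{z,\xi}[\langle G,z\rangle u(\xi)]\lesssim\log(2M).$$

*Proof.* Let $F(G)\in B$ be a measurable maximizer and put $a_l=\mathbb E[G_lF(G)]$. The left side equals

$$\mathbb E\sum_lz_la_l(\xi)\le\mathbb E\Big\|\sum_lz_la_l\Big\|_\infty\lesssim\mathbb E\Big\|\sum_lG_la_l\Big\|_\infty\lesssim\log(2M).$$

The second step is (T2) with $T=\{\pm(a_l(x))_l:x\in S\}$, and the third is (T3). ∎

**Proof of Theorem 3.4.** If $\mathcal E=\{0\}$, take one cell and $w=0$. Otherwise let the coordinates of $\phi:S\to\mathbb R^d$ be a basis of $\mathcal E$, where $d\le m$.

*Step 1: the design.* Take $\mu_0$ and $V_0$ from (T1), and set $\beta_0=1$ and $c_0=0$. Given $V_{i-1}\succeq V_0$, the set $V_{i-1}^{-1/2}\phi(S)$ has diameter at most $2\sqrt d$. Stop if it does not contain $4^k$ points at pairwise distances at least one.

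Otherwise, Lemma B.2 gives a distribution $\mu_i$ on $S$ and $\beta_i\le8k$ with the following property. For $c_i=\mathbb E_{\mu_i}\phi$ and $\xi\sim\mu_i$, the vector

$$z_i=\sqrt{\beta_i}\,V_{i-1}^{-1/2}(\phi(\xi)-c_i)$$

is subgaussian and satisfies $\mathbb E\|z_i\|^2\gtrsim k/\log(2d)$. Set $V_i=V_{i-1}+\beta_i\operatorname{Cov}_{\mu_i}(\phi)$. Since $\mathbb Ez_iz_i^\top\preceq I$,

$$\log\frac{\det V_i}{\det V_{i-1}}=\log\det(I+\mathbb Ez_iz_i^\top)\ge\tfrac12\mathbb E\|z_i\|^2\gtrsim\frac k{\log(2d)}.$$

After $t$ steps, (T1) gives $\operatorname{tr}(V_0^{-1}V_t)\le d(1+8kt)$. By the arithmetic-geometric mean inequality, $\log(\det V_t/\det V_0)\le d\log(1+8kt)$. Thus $kt\lesssim d\log(2d)\log(1+8kt)$, and the process stops after $t$ steps with

$$kt\lesssim d\log^2(2d).\tag{5}$$

Write $V=V_t$ and $W=\sum_{i=0}^t\beta_i\lesssim d\log^2(2d)$. Draw an index $\iota$ with $\mathbb P(\iota=i)=\beta_i/W$, and then draw $\xi\sim\mu_\iota$. Let $\mathcal D$ be the law of $\xi$.

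*Step 2: the weights.* For $v\in\mathbb R^d$, put $a_{i,v}(\xi)=\langle v,V^{-1/2}(\phi(\xi)-c_i)\rangle$. Given $x,x'$, take $v=V^{-1/2}(\phi(x)-\phi(x'))$ and $w(\xi)=W\,\mathbb E[a_{\iota,v}(\xi)\mid\xi]$, with $w=0$ off the support of $\mathcal D$. For every function $u$,

$$\mathbb E_{\mathcal D}[wu]=\sum_{i=0}^t\beta_i\,\mathbb E_{\mu_i}[a_{i,v}u].\tag{6}$$

By construction,

$$V=\sum_{i=0}^t\beta_i\mathbb E_{\mu_i}[(\phi-c_i)\phi^\top]=\sum_{i=0}^t\beta_i\mathbb E_{\mu_i}[(\phi-c_i)(\phi-c_i)^\top].$$

The first identity and (6) prove property 1. The second gives

$$\sum_{i=0}^t\beta_i\mathbb E_{\mu_i}[a_{i,v}^2]=\|v\|^2,\qquad\text{and hence}\qquad\mathbb E_{\mathcal D}[w^2]\le W\|v\|^2.\tag{7}$$

*Step 3: the partition.* Let $B$ be the unit ball of $\mathcal U$, and define the seminorm

$$\nu(v)=\sup_{u\in B}\sum_{i=1}^t\beta_i\,\mathbb E_{\mu_i}[a_{i,v}u].$$

For $i\ge1$, we have $\beta_ia_{i,v}=\sqrt{\beta_i}\,\langle v,V^{-1/2}V_{i-1}^{1/2}z_i\rangle$. The matrix $V^{-1/2}V_{i-1}^{1/2}$ is a contraction because $V_{i-1}\preceq V$, so it preserves subgaussianity. Applying Lemma B.3 to each term yields

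$$\mathbb E\nu(G)\lesssim t\sqrt k\log(2M).$$

By the stopping rule, $V^{-1/2}\phi(S)$ is covered by fewer than $4^k$ unit balls. Split each ball using (T4). This partitions $S$ into at most $8^k$ cells, and for $x,x'$ in one cell,

$$\|v\|\le2,\qquad\nu(v)\lesssim t\log(2M).$$

Property 2 now follows from (7). For $u\in B$, the term $i=0$ in (6) has absolute value at most $2$ by (7). The remaining sum has absolute value at most $\nu(v)$. Together with (5), this proves property 3. ∎

### B.3 Proof of Theorem 3.1

Write $\rho=\rho_n$ and $L=\log(en/\delta)$. If $\varepsilon_0\le\rho$, output zero. Assume otherwise, so that every minimizing $m$ in (2) lies in $\{1,\dots,n\}$.

By Lemma B.1 applied to $\mathcal F_n$, and by (3), $\mathcal X$ has a finite partition on whose cells $f$ varies by at most $4\rho$. It suffices to estimate $f$ on a set $S$ of representatives. We restrict all functions to $S$.

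*Step 1: one model per level.* Let $M$ be a minimizer in (2) for $k=1$. Then

$$1\le M\le n\rho^2\le n,\qquad\sqrt M\,\varepsilon_M\le\rho.$$

For $k_j=2^j$, let $m_j$ be the smaller of $M$ and a minimizer for $k_j$. Since $s_n$ increases with $m$ and $\Lambda(M,k_j)\le\sqrt M$,

$$m_j\min\{m_j,k_j\}\le n\rho^2,\qquad\Lambda(m_j,k_j)\varepsilon_{m_j}\le\rho.\tag{8}$$

Let $J$ be the first index with $m_J\le k_J$, so that $J\le\lceil\log_2n\rceil$. We have

$$m_jk_j\le4n\rho^2\qquad(0\le j\le J).\tag{9}$$

For $j<J$, this follows from (8). If $J\ge1$, then $m_Jk_J\le4k_{J-1}^2\le4m_{J-1}k_{J-1}\le4n\rho^2$. If $J=0$, then $m_0k_0=1\le n\rho^2$.

*Step 2: the bias.* For $j\le J$, apply Theorem 3.4 with $\mathcal E=\mathcal F_{m_j}$, $\mathcal U=\mathcal F_M$ and $k=k_j$. Call the resulting design $\mathcal D_j$ and partition $\mathcal Q_j$. For $x,x'$ in one cell, with weight $w$, define

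$$\Delta(u)=u(x)-u(x')-\mathbb E_{\mathcal D_j}[wu].$$

This functional vanishes on $\mathcal F_{m_j}$. By Cauchy–Schwarz, $|\Delta(u)|\lesssim L\sqrt{m_j}\,\|u\|_\infty$ for every $u$. Hence $|\Delta(f)|\lesssim L\sqrt{m_j}\,\varepsilon_{m_j}$.

For a second bound, let $g\in\mathcal F_{m_j}$ and $g'\in\mathcal F_M$ be best approximations of $f$. Then $g'-g\in\mathcal F_M$ has uniform norm at most $2\varepsilon_{m_j}$. Property 3 gives

$$|\Delta(f)|\le|\Delta(g'-g)|+|\Delta(f-g')|\lesssim L^3(1+m_j/k_j)\varepsilon_{m_j}+L\sqrt M\,\varepsilon_M.$$

Taking the smaller bound and using (8), we obtain

$$|\Delta(f)|\lesssim L^3\rho.\tag{10}$$

*Step 3: the chain.* Let $\mathcal Q_{J+1}$ be the partition from Lemma B.1 for $\mathcal F_{m_J}$. By (3) and (8), $f$ varies by at most $4\rho$ on its cells. Let $\mathcal P_j$ be the common refinement of $\mathcal Q_0,\dots,\mathcal Q_j$. Then $|\mathcal P_0|\le8$ and, since $m_J\le k_J$,

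$$\log|\mathcal P_{j+1}|\lesssim k_jL\qquad(0\le j\le J).$$

Choose a representative in each cell, and let $\pi_j(x)$ represent the $\mathcal P_j$-cell of $x$. Up to an error of $4\rho$, the value $f(x)$ equals

$$f(\pi_0(x))+\sum_{j=0}^J\big[f(\pi_{j+1}(x))-f(\pi_j(x))\big].\tag{11}$$

The two points in the $j$-th difference share a cell of $\mathcal Q_j$. As $x$ varies, at most $|\mathcal P_{j+1}|$ such pairs occur.

*Step 4: the noise.* Let $\mathcal D$ be the equal mixture of $\mathcal D_0,\dots,\mathcal D_J$ and the uniform distribution on the representatives of $\mathcal P_0$. For a pair at level $j$ with weight $w$, and a sample $(\xi,y)$ with $\xi\sim\mathcal D$, put

$$Y=w(\xi)\,\frac{\mathcal D_j(\xi)}{\mathcal D(\xi)}\,y.$$

Then $\mathbb EY=\mathbb E_{\mathcal D_j}[wf]$. Since $\mathbb E[y^2\mid\xi]\le2$, we also have $\mathbb EY^2\le2(J+2)\mathbb E_{\mathcal D_j}[w^2]\lesssim m_jL^3$.

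Apply (T5) with failure probability $\delta/((J+2)|\mathcal P_{j+1}|)$. By (9), the error is

$$\lesssim\sqrt{m_jL^3\cdot k_jL/n}\lesssim L^2\rho.$$

For each representative $p$ of $\mathcal P_0$, apply (T5) to $y\,\mathbb 1\{\xi=p\}/\mathcal D(p)$ with failure probability $\delta/(8(J+2))$. This estimates $f(p)$ with error $\lesssim L/\sqrt n\le L\rho$.

All these estimates hold together with probability at least $1-\delta$. Define $\hat f(x)$ by substituting them into (11). By (10), each of the $J+2\lesssim L$ terms has error $\lesssim L^3\rho$. ∎

### B.4 Proof of Theorem 3.2

For the upper bound, take $\delta=1/(2n)$ and maximize $\hat f$, which takes finitely many values. The failure event contributes at most $\varepsilon_0/n\le\rho_n$.

For the lower bound, we construct the offline and online instances together. Let $k$ and $b$ be powers of two, and let $e_1,\dots,e_b$ be the standard basis of $\mathbb R^b$. Define

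$$\mathcal X^{\rm on}=\{\pm e_1,\dots,\pm e_b\}^k,\qquad\mathcal X^{\rm off}=\bigcup_{j=1}^b\{\pm e_j\}^k.$$

On either set, for an action $z$ and $h>0$, let

$$f_z(x)=\frac hk\sum_{i=1}^k\langle z_i,x_i\rangle.$$

Then $\|f_z\|_\infty=f_z(z)=h$ and

$$f_z(z)-f_z(x)\ge\frac hk\,\big|\{i:x_i\ne z_i\}\big|.\tag{12}$$

**Lemma B.4.** Each of the two action sets has a hierarchy such that, for all its actions $z$, we have $f_z\in\mathcal F_{2kb-1}$ and, for all $m\ge0$,

$$\operatorname{dist}(f_z,\mathcal F_m)\lesssim\frac{h\log^{3/2}(2b)}{\Lambda(m,k)}\ \text{ on }\mathcal X^{\rm off},\qquad\operatorname{dist}(f_z,\mathcal F_m)\lesssim\frac{h\log^{1/2}(2b)}{\Lambda^-(m,k)}\ \text{ on }\mathcal X^{\rm on}.$$

*Proof.* For each $q\in\{1,2,4,\dots,b\}$, we choose $b\times b$ matrices $\Gamma^1,\dots,\Gamma^k$ with unit diagonal and rank at most $q$. The functions

$$g_z(x)=\frac hk\sum_i\langle\Gamma^iz_i,x_i\rangle$$

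then lie in a common space $\mathcal G_q$ of dimension at most $kq$. For $q=b$, take identity matrices, so that $g_z=f_z$. Now let $q<b$.

For every $r\ge1$, there are unit vectors $v_1,\dots,v_b\in\mathbb R^r$ with

$$|\langle v_j,v_{j'}\rangle|\le2\sqrt{\log(2b)/r}\qquad(j\ne j').$$

This follows from Hoeffding's inequality and a union bound for independent normalized sign vectors.

On $\mathcal X^{\rm on}$, take $r=q$ and $\Gamma^i_{jj'}=\langle v_j,v_{j'}\rangle$. Then $\|g_z-f_z\|_\infty\le2h\sqrt{\log(2b)/q}$, and $\sqrt q=\Lambda^-(kq,k)$.

On $\mathcal X^{\rm off}$, let $p=\min\{q,k\}$ and $r=q/p$. Choose independent uniformly random maps $H_1,\dots,H_k:[b]\to[p]$. For $j\ne j'$, the number $N_{jj'}$ of indices $i$ with $H_i(j)=H_i(j')$ satisfies $\mathbb E2^{N_{jj'}}\le e^{k/p}$. By Markov's inequality and a union bound, we can fix the maps so that, for all $j\ne j'$,

$$N_{jj'}\le2k/p+2\log_2b\lesssim(k/p)\log(2b).$$

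Set $\Gamma^i_{jj'}=\mathbb 1\{H_i(j)=H_i(j')\}\langle v_j,v_{j'}\rangle$, which has rank at most $pr=q$. Suppose that $z\in\{\pm e_j\}^k$ and $x\in\{\pm e_{j'}\}^k$. If $j=j'$, then $g_z(x)=f_z(x)$. Otherwise,

$$|g_z(x)-f_z(x)|\le\frac hkN_{jj'}|\langle v_j,v_{j'}\rangle|\lesssim\frac{h\log^{3/2}(2b)}{p\sqrt r},$$

and $p\sqrt r=\min\{q,\sqrt{kq}\}=\Lambda(kq,k)$.

In either case, concatenate spanning lists of lengths $k,2k,\dots,bk$ for $\mathcal G_1,\mathcal G_2,\dots,\mathcal G_b$. Let $\mathcal F_m$ be the span of the first $m$ entries, or of all entries if there are fewer. Then $\mathcal G_q\subseteq\mathcal F_{k(2q-1)}$, so the distance is zero for $m\ge k(2b-1)$.

For $k\le m<k(2b-1)$, the largest $q$ with $k(2q-1)\le m$ satisfies $m<4kq$. Passing from $kq$ to $m$ increases either amplification factor by at most four. For $m<k$, both factors equal one and the distance is at most $h$. ∎

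**Lemma B.5.** Fix $k_0\ge1$, and suppose that $\rho=\min_m\{s_n(m,k_0)+\Lambda(m,k_0)\varepsilon_m\}>0$. There are powers of two $k\le k_0$ and $b\le n$, and $h\gtrsim\rho/\log^{3/2}(2n)$, such that every $f_z$ on $\mathcal X^{\rm off}$ satisfies Assumption 2.1 and

$$nh^2\le k^2b/4.\tag{13}$$

The same holds on $\mathcal X^{\rm on}$ with $\Lambda^-$ in place of $\Lambda$ and $\log^{1/2}$ in place of $\log^{3/2}$.

*Proof.* Let $M$ be the least integer with $s_n(M,k_0)\ge\rho/2$. Then $1\le M\le n$, and

$$\varepsilon_m\ge\frac\rho{2\Lambda(m,k_0)}\qquad(m<M).$$

Let $P$ be the largest power of two with $2P-1\le M$. Let $k$ be the largest power of two not exceeding $\min\{k_0,P\}$, and put $b=P/k$. Then $P\ge M/4$ and $k\ge\min\{M,k_0\}/4$, so

$$k^2b=kP\ge n\rho^2/64.$$

Take $h=c\rho/\log^{3/2}(2n)$ for a small universal $c$. Then (13) holds. Since $\Lambda(m,k)\ge\Lambda(m,k_0)$, Lemma B.4 gives $\operatorname{dist}(f_z,\mathcal F_m)\le\varepsilon_m$ for $m<M$. For $m\ge M\ge2kb-1$, the distance is zero. The online case is identical. ∎

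**Lemma B.6.** Under (13), every offline learner on $\mathcal X^{\rm off}$ has $\mathbb Er_n\ge h/4$ for some $f_z$.

*Proof.* The law of the queries does not depend on the target. Hence some block $\{\pm e_j\}^k$ receives at most $n/b$ queries in expectation. Draw $z$ uniformly from this block.

Flipping the sign of $z_i$ changes the mean by $2h/k$ in absolute value on the block, and leaves it unchanged elsewhere. The two laws of the data therefore have Kullback–Leibler divergence at most $2nh^2/(bk^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Thus $\mathbb P(\hat x_i\ne z_i)\ge1/4$ for each $i$, and (12) finishes the proof. ∎

The lower bound of Theorem 3.2 follows from Lemmas B.5 and B.6, with $k_0$ a maximizer in (2). ∎

### B.5 Proof of Corollary 3.3

For $h\in(0,1)$, let $m(h,k)$ be the least $m\ge1$ with $\Lambda(m,k)m^{-a}\le h$, and put

$$K(h)=\max_k\ m(h,k)\min\{m(h,k),k\}.$$

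If $nh^2\ge K(h)$, then $\rho_n\le2h$. If $nh^2<K(h)$, then $\rho_n>h$. It therefore suffices to find the order of $K(h)$.

Let $A=h^{-1/a}$ and $B=h^{-2/(2a-1)}$. The condition defining $m(h,k)$ says that $m\ge A$, and that either $m\ge B$ or $m^{1-a}\le kh$. Values $k\ge A$ give $m(h,k)=\lceil A\rceil$ and contribute order $A^2$. Now let $k<A$.

- If $a\le1$, then $m^{1-a}\ge Ah>kh$ whenever $m\ge A$. Thus $m(h,k)\asymp B$ and $K(h)\asymp AB$.
- If $a>1$, then $m(h,k)\asymp\min\{B,(kh)^{-1/(a-1)}\}$. The two terms agree at $k=\sqrt B\le A$. Up to constants, $k\,m(h,k)$ increases to $B^{3/2}$ at that point and then follows a power of $k$, reaching $A^2$ at $k=A$. Thus $K(h)\asymp\max\{B^{3/2},A^2\}$. The first term dominates for $a\le2$ and the second for $a\ge2$.

Solving $nh^2\asymp K(h)$ gives the three offline exponents. ∎

## C Proofs of Section 4

### C.1 Preliminary results

**Lemma C.1.** Suppose that, on every nonempty subset of $S_0$ and for every $N\le n$, the estimator has uniform error at most $e(N)$ with probability at least $1-1/(2n^2)$. Then the expected regret of Algorithm 1 relative to $\max_{S_0}f$ is at most

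$$3\|f\|_\infty+8\sum_{\ell:\,2^\ell\le n}2^\ell e(2^\ell).$$

*Proof.* If all completed phases are accurate, a maximizer over $S_0$ is never eliminated. Every action in $S_{\ell+1}$ then has gap at most $4e(2^\ell)$, and phase $\ell+1$ lasts at most $2^{\ell+1}$ rounds. The first phase costs at most $2\|f\|_\infty$. Some phase fails with probability at most $1/(2n)$, which contributes at most $\|f\|_\infty$. ∎

**Lemma C.2.** Under (13), every online learner on $\mathcal X^{\rm on}$ has $\mathbb ER_n\ge nh/4$ for some $f_z$.

*Proof.* Fix $i$ and all coordinates of $z$ other than $z_i$. Let $\mathbb P_v$ be the law of the interaction when $z_i=v$, and let $\mathbb P_0$ be the law when $z_i$ is replaced by zero. Let $N_v$ count the rounds in which the $i$-th coordinate of the action is $v$. The chain rule gives

$$\mathrm{KL}(\mathbb P_0,\mathbb P_v)=\frac{h^2}{2k^2}\,\mathbb E_0[N_v+N_{-v}].$$

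These divergences sum to $nh^2/k^2$ over the $2b$ values of $v$. By the inequalities of Pinsker and Jensen,

$$\frac1{2b}\sum_v\mathbb E_vN_v\le\frac n{2b}+n\sqrt{\frac{nh^2}{4bk^2}}\le\frac{3n}4.$$

For uniformly random $z$, each coordinate is therefore wrong in at least $n/4$ rounds in expectation. Apply (12). ∎

### C.2 Regret bounds

**Proof of Theorem 4.1.** Let $S_0$ contain one representative of each cell given by Lemma B.1 for $\mathcal F_n$. By (3), $\sup f-\max_{S_0}f\le4\rho_n$. By Theorem 3.1 and (3), Lemma C.1 applies with

$$e(N)=C\sqrt{n/N}\,\rho_n\log^4(2n).$$

Summing the geometric series and using $\varepsilon_0\le\sqrt n\,\rho_n$ proves the upper bound. The lower bound follows from Lemmas B.5 and C.2, with $k_0$ a maximizer in the definition of $\rho_n^-$.

To evaluate $\rho_n^-$, repeat Appendix B.5 with $\Lambda^-$. For $k<A$, we now have $m(h,k)\asymp(kh^2)^{-1/(2a-1)}$. The product $k\,m(h,k)$ follows a power of $k$ from $B$ at $k=1$ to $A^2$ at $k=A$. Hence $K(h)\asymp B$ for $a\le1$ and $K(h)\asymp A^2$ for $a\ge1$. Solving $nh^2\asymp K(h)$ gives the stated exponents. ∎

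**Proof of Corollary 4.2.** Let $d$ minimize $m/\sqrt n+\varepsilon_m$, and call the minimum $\omega$. Taking $k=n$ shows that $\rho_n^-\ge\omega$. By Theorem 4.1, it remains to prove $\rho_n\le\sqrt2\,\omega$.

For $k\ge d$, choose $m=d$ in (2), which gives $\omega$. For $k<d$, choose $m=\lceil d^2/k\rceil\ge d$. Then $s_n(m,k)\le\sqrt2\,d/\sqrt n$, and

$$\Lambda(m,k)\varepsilon_m\le\frac mk\cdot\frac{d^2}{m^2}\,\varepsilon_d\le\varepsilon_d.$$

Adding the two terms proves the claim. ∎

### C.3 Proofs of Section 4.2

**Proof of Theorem 4.3.** First suppose that $n$ is known. For the first bound, take $(\mathcal F_j,\varepsilon_j)=(\{0\},1)$ for $j<m$ and $(\mathcal F_j,\varepsilon_j)=(\mathcal E,\varepsilon)$ for $j\ge m$. Then $\rho_n\le m/\sqrt n+\sqrt m\,\varepsilon$, and Theorem 4.1 applies.

For the second bound, Lemma B.1 reduces the problem to a finite set at a cost of $2\varepsilon+2/\sqrt n$ per round. Let $S$ be any nonempty subset of it. If $\mathcal E$ vanishes on $S$, estimate $f$ by zero. Otherwise, the uniform-norm unit sphere of $\mathcal E|_S$ has a $1/2$-net of size at most $5^m$. For each function in the net, choose a point where its absolute value is one. The resulting set $T$ satisfies

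$$\max_S|g|\le2\max_T|g|\qquad(g\in\mathcal E).$$

Draw $N$ queries uniformly from $T$. By (T5), with probability at least $1-1/(2n^2)$, all values of $f$ on $T$ are estimated within

$$\eta_N=C\sqrt{5^m(m+\log n)/N}.$$

Let $\hat f\in\mathcal E$ minimize the largest deviation from these estimates on $T$, and let $g$ be a best approximation of $f$. Then $\max_T|\hat f-g|\le2(\varepsilon+\eta_N)$, so

$$\max_S|\hat f-f|\le5\varepsilon+4\eta_N.\tag{14}$$

Lemma C.1 now gives the second bound.

For a known horizon, run the algorithm with the smaller guarantee. For an unknown horizon, restart with horizons $1,2,4,\dots$. Both bounds sum geometrically, so only the constant changes. ∎

**Proof of Corollary 4.4.** For the upper bounds, take $m=\lceil\frac12\log_5n\rceil$. Use Theorem 4.3 online, and (14) with $N=n$ offline. The per-round error is

$$\lesssim m^{-a}+n^{-1/4}\sqrt{\log n}\lesssim(\log n)^{-a}.$$

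For the lower bounds, take $k=1$ and let $b$ be the least power of two with $b\ge4n$. The two action sets then coincide. With the online hierarchy of Lemma B.4, there is a universal $C\ge1$ such that, for all $m\ge1$,

$$\operatorname{dist}(f_z,\mathcal F_m)\le h\min\Big\{1,\sqrt{C\log(2b)/m}\Big\}\le h\,\big(C\log(2b)/m\big)^a.$$

The last step uses $a\le1/2$. Thus $h=(C\log(2b))^{-a}\le1$ satisfies both Assumption 2.1 and (13). Lemmas B.6 and C.2 give $r_n^*\ge h/4$ and $R_n^*\ge nh/4$. ∎
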